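# Single-Index Bandits as Regression Experiments: Equivalence, Inference, and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical information in the log of a contextual bandit whose arms follow single-index models with unknown, arm-specific indices and links. When the indices are not parallel, all policies with small regret generate asymptotically the same experiment in the sense of Le Cam. Suppose the noise is Gaussian, the links are increasing with Hölder smoothness $s\ge2$, and outlying contexts receive full feedback. Then the distance between the logs of any two policies with regret at most $R$ is $O\big(\sqrt R\,(\log T/T)^{s/(2s+1)}\big)$, for all $R$ above a lower-order cutoff. A matching lower bound shows that equivalence is guaranteed exactly when $R=o\big((T/\log T)^{2s/(2s+1)}\big)$. Under pure bandit feedback and an exposure condition, an explicit transformation turns the log into a data set that is close in total variation to a non-adaptive regression sample. The transformation uses no propensities, no forced exploration, and no knowledge of the policy or of the context density. Consequently, inferential procedures for independent data, for both the index and the link, apply to bandit data with their guarantees intact.

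## 1 Introduction

A contextual bandit algorithm leaves behind a log of contexts, actions and rewards. Because the actions depend on earlier rewards, guarantees for independent data do not apply to this log. The usual response is to modify one estimator at a time and prove a martingale limit theorem for it.

Arya, Bhattacharjee and Sriperumbudur (2026) pursue this program for a model in which each arm has its own index and its own nonparametric link. They combine $\varepsilon$-greedy exploration with inverse-propensity-weighted estimators of both components. Their method needs known, positive propensities and a known covariate score, and its variance grows as exploration is reduced. This leaves a basic question: how much of the cost of inference is caused by the bandit, and how much by the method of analysis?

We answer this question for the whole experiment. Put

$$\rho_T=(\log T/T)^{s/(2s+1)},$$

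the sup-norm rate for a link of smoothness $s$. We show that the largest Le Cam distance between the logs of two policies with regret at most $R$ has order

$$\min\{1,\ \rho_T\sqrt R\}.$$

The reason is specific to arm-specific indices. A good policy makes most of its mistakes near the decision boundary. If the indices are not parallel, this boundary cuts across the level sets of each index. The mistakes therefore change the amount of data at each index value by only a small proportion, and regret controls the *square* of that proportion. We show that the statistical effect is also quadratic, however adaptively the mistakes are made.

Regret in single-index bandits is studied by Ma and Cai (2025), Dey, Bhore and Ghosh (2026), and Arya and Ong (2026). Inference from adaptive data has mostly concerned finite-dimensional targets, treated with known propensities (Hadad et al., 2021; Lin, Khamaru and Wainwright, 2023) or by online debiasing (Deshpande et al., 2018). Limit experiments for bandits have been obtained for finite-dimensional local parameters (Hirano and Porter, 2023; Adusumilli, 2025; van den Akker, Werker and Zhou, 2025). Li and Simchi-Levi (2026) bound the efficiency of smooth functionals by that of an i.i.d. design. Trade-offs between regret and inference, as in Simchi-Levi and Wang (2023), arise from actions that a good policy avoids.

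Nonparametric equivalence theory begins with Brown and Low (1996) and Nussbaum (1996). It covers random designs (Reiß, 2008) and some ergodic processes (Grama and Neumann, 2006; Dalalyan and Reiß, 2006). We know of no earlier result of this kind in which an arbitrary learning algorithm chooses the design.

Three ideas in our proof are borrowed. Predictable weights with a fixed sum of squares yield an exactly Gaussian statistic (Fisher, 1998; see also Hadad et al., 2021). A small proportion of additional observations can be simulated at second-order cost (Le Cam, 1974; Axelrod et al., 2024). A preliminary estimator turns local equivalence into global equivalence (Nussbaum, 1996). The new step is an online matrix weighting whose total distortion is bounded, path by path, by the regret.

### Contributions

- **Equivalence of low-regret policies.** Theorems 1 and 2 bound the Le Cam distance by $C\rho_T\sqrt R$, first around a reference design and then globally, with the indices, links and context density all unknown.
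- **Inference from the log alone.** Theorem 3 converts a pure bandit log into a regression sample, using one transformation for all low-regret policies, including deterministic ones.
- **A sharp regret threshold.** Theorem 4 gives a matching lower bound, including the logarithm.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(K)=\{x:\|x\|\le K\}$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The constant $C$ may change from line to line. It depends only on $d$, $L$ and the fixed quantities in the assumptions.

## 2 Problem Setup

Fix $L\ge2$ arms and a dimension $d\ge2$. At round $t\le T$ a context $X_t\in\mathbb R^d$ arrives, and arm $i$ has potential reward

$$Y_{t,i}=g_i(X_t)+\varepsilon_{t,i},\qquad g_i(x)=f_i(x^\top\beta_i),\qquad\|\beta_i\|=1.$$

A policy $\pi$ chooses $a_t$, possibly at random, from $X_t$ and the data recorded so far. For a fixed set $F\subset\mathbb R^d$, the reward $Y_{t,i}$ is recorded if $a_t=i$ or $X_t\in F$. Pure bandit feedback is the case $F=\emptyset$. The *log* consists of all contexts, actions and recorded rewards.

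An instance $\theta$ specifies the context density $p$ and the pairs $(\beta_i,f_i)$. All assumptions hold uniformly over a set $\Theta$ of instances.

**Assumption 1 (Model assumptions).** There are constants $s\ge2$, $\bar K$ and $C_0$ such that:

- **(M1) Covariates.** The $X_t$ are i.i.d. with density $p\le C_0$.
- **(M2) Noise.** The $\varepsilon_{t,i}$ are i.i.d. $N(0,1)$, independent of the contexts.
- **(M3) Links.** Let $\nu=\lceil s\rceil-1$. On $[-\bar K,\bar K]$, the derivatives of $f_i$ of orders $0,\dots,\nu$ are bounded by $C_0$, and $|f_i^{(\nu)}(u)-f_i^{(\nu)}(v)|\le C_0|u-v|^{s-\nu}$.

**Remark 1.** (i) The density $p$ need not be known or smooth. (ii) Any known noise variance reduces to (M2) by scaling. (iii) Outside $[-\bar K,\bar K]$ the links need only be measurable.

Define the instantaneous regret and the advantage of arm $i$ by

$$r(x,a)=\max_jg_j(x)-g_a(x),\qquad\gamma_i(x)=g_i(x)-\max_{j\ne i}g_j(x).$$

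We count regret only on a bounded set:

$$R_T=\sum_{t\le T}r(X_t,a_t)\,\mathbf 1\{X_t\in\mathbb B(\bar K)\setminus F\},\qquad\Pi(R)=\Big\{\pi:\sup_{\theta\in\Theta}\mathbb E_\theta R_T\le R\Big\}.$$

Since $R_T$ is at most the usual regret, $\Pi(R)$ contains every policy whose usual expected regret is at most $R$.

Let $\mathcal E_\pi=(P_{\theta,\pi})_{\theta\in\Theta}$ be the family of laws of the log. The deficiency is

$$\delta(\mathcal E_\pi,\mathcal E_{\pi'})=\inf_M\sup_\theta\mathrm{TV}(MP_{\theta,\pi},P_{\theta,\pi'}),$$

where $M$ ranges over Markov kernels that do not depend on $\theta$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

Section 3 describes the transformation. Sections 4 and 5 give the equivalence theorems and their consequences for inference. Section 6 establishes the threshold. Proofs are in the Supplement.

## 3 Algorithm

The algorithm processes a completed log. Its input includes a *reference design*, consisting of unit vectors $b_1,\dots,b_L$ and a rule $\tilde\pi:\mathbb R^d\to\{1,\dots,L\}$. Its output imitates the rewards that $\tilde\pi$ would have collected on the same contexts. The first $n\ge0$ rounds may be set aside to construct the reference design.

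**Cells.** Fix $K\le\bar K$ and intervals $J_i\subset[-K,K]$ of positive length. The *window* of arm $i$ is

$$\Omega_i=\{x\in\mathbb B(K):x^\top b_i\in J_i\}.$$

Split $J_i$ into equal coarse intervals, with length within a factor two of $H=(\log T/T)^{1/(2s+1)}$. Split each of these into equal fine intervals, with length within a factor two of $h=T^{-1/3}$. Their preimages partition $\Omega_i$ into coarse and fine *cells*.

**Features.** Consider a cell $c$ whose interval has left endpoint $u_c$ and length $|c|$. Let the columns of $Q_i$ be an orthonormal basis of $b_i^\perp$. Let $\phi_c(x)$ list all monomials of degree at most $\nu$ in the $d$ variables

$$\big((x^\top b_i-u_c)/|c|,\ Q_i^\top x\big).$$

These form a basis of the polynomials in $x$ of degree at most $\nu$. Write $\phi_t=\phi_c(X_t)$.

**Rounds.** For a cell $c$ of arm $i$, a round with $X_t\in c$ is a *target round* if $\tilde\pi(X_t)=i$ or $X_t\in F$. It is a *source round* if $t>n$ and $Y_{t,i}$ is recorded.

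> **Algorithm 1 (Information matching).**
>
> 1. **Budgets.** For each fine cell, let $\Gamma_c=\sum_{\rm target}\phi_t\phi_t^\top$. Let $T_0\le T/2$ be the largest integer such that $\sum_{t\le T_0,\,X_t\in c}\phi_t\phi_t^\top\preceq\Gamma_c$ for all fine cells.
>
> 2. **Blocks.** Put $T_k=T-\lfloor2^{-k}(T-T_0)\rfloor$. Block $0$ is $[1,T_0]$, and block $k\ge1$ is $(T_{k-1},T_k]$, until $T$ is reached. Let $\Gamma_{c,k}$ be the contribution of block $k$ to $\Gamma_c$.
>
> 3. **Centering.** In each coarse cell, fit a ridge regression with penalty $1$ to the source rounds of block $0$. For each fine cell $c$ inside it, write the fitted polynomial as $\phi_c^\top\hat\vartheta_c$.
>
> 4. **Weights.** In each fine cell, give the source rounds of block $0$ the weights $w_t=\phi_t$. At the start of block $k\ge1$, compute the deficit
> $$D_k=\sum_{j<k}\Gamma_{c,j}-\sum_{{\rm source},\ t\le T_{k-1}}w_tw_t^\top.$$
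> If $\|D_k\|\ge\lambda_{\min}(\Gamma_{c,k})/2$, close the cell. Otherwise give the source rounds of the block, in time order, the weights
> $$w_t=B_k\phi_t,\qquad B_k=(\Gamma_{c,k}+D_k)^{1/2}\,\Gamma_{c,k}^{-1/2}.$$
> If a weight would violate $\sum w_tw_t^\top\preceq\Gamma_c$, close the cell instead of assigning it. Once a cell is closed, all its remaining weights are zero.
>
> 5. **Statistic.** Put $S_c=\Gamma_c-\sum_{\rm source}w_tw_t^\top\succeq0$. Draw an independent $\xi_c\sim N(0,I)$ and set
> $$Z_c=\Gamma_c\hat\vartheta_c+\sum_{\rm source}w_t\big(Y_{t,i}-\phi_t^\top\hat\vartheta_c\big)+S_c^{1/2}\xi_c.$$
>
> 6. **Output.** Let $A_c$ have rows $\phi_t^\top$ over the target rounds. Draw an independent $\xi_c'\sim N(0,I)$ and output
> $$\tilde Y_c=A_c\Gamma_c^+Z_c+(I-A_c\Gamma_c^+A_c^\top)\xi_c',$$
> where $\Gamma_c^+$ is the pseudoinverse.

If the policy follows $\tilde\pi$ during block $k$, the matrix $B_k$ repays the deficit exactly. Otherwise a new deficit is passed to the next block.

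## 4 Equivalence around a Reference Design

Fix a constant $c_0\in(0,1/4]$. Put $E_i=F\cup\{x:\gamma_i(x)\ge c_0\}$ and $\mathcal W=\bigcup_i\Omega_i\setminus F$.

We say that arm $i$ is *exposed on $J$ within $\mathcal S$* if, for every $u\in J$, there is a ball of radius $c_0$ that is centered on the hyperplane $\{x^\top\beta_i=u\}$, lies in $\mathcal S\cap E_i$, and carries density $p\ge c_0$.

**Assumption 2 (Design conditions).** For every arm $i$:

- **(A1) Exposure.** Arm $i$ is exposed on $J_i$ within $\mathbb B(K)$.
- **(A2) Margin along level sets.** For $u\in J_i$, $0<v\le c_0$ and $y>0$,
$$\mathbb P\big(X\in\mathbb B(K),\ |X^\top\beta_i-u|\le v,\ |\gamma_i(X)|\le y\big)\le C_0vy.$$
- **(A3) Reference design.** The reference design is deterministic and satisfies $\|b_i-\beta_i\|\le T^{-1/3}$. Moreover, $r(x,\tilde\pi(x))<c_0$ on $\mathcal W$, and $T\,\mathbb E[r(X,\tilde\pi(X))\mathbf 1_{\mathcal W}(X)]\le R$.

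**Remark 2.** (i) For $F=\emptyset$, (A1) says that each index value in $J_i$ occurs at some contexts where arm $i$ is clearly best. It plays the role of covariate diversity in Bastani, Bayati and Khosravi (2021). (ii) Condition (A2) is where non-parallel indices enter; see Lemma 5. (iii) Condition (A3) is removed in Section 5. None of the three conditions restricts the logging policy.

An *ideal sample* assigns to each target round of each arm $i$ an independent $N(g_i(X_t),1)$ response. Thus it is an ordinary regression sample collected by $\tilde\pi$ on the windows.

**Theorem 1 (Equivalence to a non-adaptive design).** *Let Assumptions 1 and 2 hold with $R\ge\sqrt T$, and let $\pi\in\Pi(R)$.*

*(a) Run Algorithm 1 with $n=0$. The joint law of the contexts and the output is within $C\rho_T\sqrt R$ in total variation of that of the contexts and an ideal sample.*

*(b) If $F\cup\Omega_i=\mathbb R^d$ for every $i$, then $\Delta(\mathcal E_\pi,\mathcal E_{\tilde\pi})\le C\rho_T\sqrt R$.*

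**Key steps of the proof.**

(i) Suppose $\pi$ and $\tilde\pi$ disagree on $M$ of the roughly $m$ rounds in a cell and block. By (A2), their combined regret there is at least of order $M^2/m$.

(ii) Repaying the deficit changes about $m$ weights by about $M/m$ each. The sum of squared changes is again of order $M^2/m$.

(iii) A predictable perturbation of the mean rewards makes $Z=(Z_c)_c$ exactly Gaussian and exactly sufficient. By (i) and (ii), this perturbation costs $O(\rho_T^2R)$ in Kullback–Leibler divergence.

**Remark 3.** The policy may disagree with $\tilde\pi$ on order $\sqrt{RT}$ rounds. Filling in the missing rewards from a fitted curve gives only the bound $\rho_T(RT)^{1/4}$. The reweighting is what reaches the sharp order.

## 5 Global Equivalence and Inference

### 5.1 Removing the Reference Design

**Assumption 3 (Distinct indices).** For all arms $i\ne j$:

- **(B1) Separation.** $|\beta_i^\top\beta_j|\le1-c_0$.
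- **(B2) Slope.** $f_i'\ge c_0$ on $[-\bar K,\bar K]$.

Put $\underline R_T=T^{1-4/(6s+3)}$. Since $\rho_T^2\underline R_T\to0$ and $\Pi(R)$ increases with $R$, the restriction $R\ge\underline R_T$ below excludes no policy with smaller regret.

**Theorem 2 (All low-regret policies are equivalent).** *Fix $K_0>0$, and let $F=\{x:\|x\|>K_0\}$ and $\bar K=K_0+2$. Let Assumptions 1 and 3 hold, with $p\ge c_0$ on $\mathbb B(\bar K)$. For all $R\ge\underline R_T$,*

$$\sup_{\pi,\pi'\in\Pi(R)}\Delta(\mathcal E_\pi,\mathcal E_{\pi'})\le C\rho_T\sqrt R.$$

**Remark 4.** For Gaussian contexts, $K_0$ may be chosen so that full feedback affects an arbitrarily small fixed fraction of rounds. A two-sided statement needs some provision of this kind. If $F=\emptyset$ and an arm is never optimal on an interval of index values, one policy may never sample there, while another detects a fixed bump in the link with $\log T$ pulls.

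The direction needed for inference does not require additional feedback.

**Theorem 3 (A regression sample from the log alone).** *Let $F=\emptyset$, and let Assumptions 1 and 3 hold. Suppose each arm $i$ is exposed on $J_i$ within $\mathbb B(K)$, and on $[-K,K]$ within $\mathbb B(\bar K)$. Put $n=\lceil T^{1-2/(6s+3)}\rceil$.*

*There is a reference design, computed from the first $n$ rounds without knowledge of $\pi$ or $p$, with the following property. For every $R\ge\underline R_T$ and $\pi\in\Pi(R)$, replacing the output of Algorithm 1 by a fresh ideal sample changes its joint law with the contexts and the first $n$ rounds by at most $C\rho_T\sqrt R$ in total variation.*

**Remark 5.** Suppose $p$ is continuous and positive, the indices are linearly independent, and the links are strictly increasing with a common limit at $-\infty$. Then both exposure conditions hold for any compact intervals $J_i$, with suitable $K$, $\bar K$ and $c_0$. Indeed, one can fix $x^\top\beta_i$ and make all the other index values very negative.

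### 5.2 Inference for the Index and the Link

**Corollary 1 (Transfer of guarantees).** *Consider any decision problem with loss in $[0,1]$.*

*(a) Under Theorem 3, the risk of any procedure applied to the output differs from its risk on an ideal sample by at most $C\rho_T\sqrt R$. This applies in particular to the coverage of confidence sets and to the level and power of tests.*

*(b) Under Theorem 2, any risk function attainable from one policy in $\Pi(R)$ is attainable from every other, up to $C\rho_T\sqrt R$.*

Both parts follow from the definition of total variation. Part (a) covers nonlinear procedures, such as isotonic regression and data-driven bandwidth selection, without a new limit theorem for each. Part (b) transfers lower bounds. We give two elementary applications of (a), for $R=o(\rho_T^{-2})$.

**The link.** Apply any linear smoother whose weights depend on the contexts and the first $n$ rounds. On an ideal sample its stochastic error is, given the design, a Gaussian process with known covariance. Simulating its supremum gives a simultaneous band for the smoothed reward function with asymptotically exact coverage.

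**The index.** Suppose $p$ is known, as in Arya, Bhattacharjee and Sriperumbudur (2026). Take a smooth bump $\chi\ge0$ supported on a ball of fixed radius in $\Omega_i\cap\{\tilde\pi=i\}\cap\{p\ge c_0\}$. Exposure provides such a ball with probability tending to one. Define the Stein estimator

$$\hat m_i=-\frac1{T-n}\sum_{t>n}\tilde Y_{t,i}\,\frac{\nabla\chi(X_t)}{p(X_t)}.$$

On an ideal sample, given the first $n$ rounds, this is an average of i.i.d. vectors with bounded second moment. Integration by parts shows that their mean is $\beta_i\int\chi(x)f_i'(x^\top\beta_i)\,dx$. Hence $\hat m_i/\|\hat m_i\|$ estimates $\beta_i$ at rate $T^{-1/2}$. By comparison, the inverse-propensity-weighted bound with exploration probability $t^{-a}$ has order $T^{-(1-a)/2}$.

## 6 The Regret Threshold

**Theorem 4 (Matching lower bound).** *Let $d=L=2$ and $K_0\ge3$. Let $\Theta$ consist of all instances satisfying the hypotheses of Theorem 2, with $c_0$ small enough and $C_0$ large enough. For all large $T$ and all $R\ge\underline R_T$,*

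$$\sup_{\pi,\pi'\in\Pi(R)}\Delta(\mathcal E_\pi,\mathcal E_{\pi'})\asymp\min\{1,\rho_T\sqrt R\}.$$

*In particular, this supremum tends to zero if and only if $R=o\big((T/\log T)^{2s/(2s+1)}\big)$.*

The lower bound uses adaptivity. Near the end of the horizon, the policy finds the one part of the link that remains ambiguous and moves the decision boundary there.

**Remark 6.** The threshold is well above the regret needed for learning. For $s=2$ it is $(T/\log T)^{4/5}$, whereas the exponents of Ma and Cai (2025) are $3/5$ without a margin condition and $1/5$ with a linear margin. Below the threshold, accepting more regret buys no information in the setting of Theorem 2.

**Remark 7 (Parallel indices).** Theorem 2 fails without (B1). Let $X=(U,V)\sim N(0,I_2)$ and $\zeta=T^{-1/(2s+1)}$. Take $g_2=U$ and $g_1=2U\pm\zeta^s\psi(U/\zeta)$, where $\psi$ is a small smooth bump on $(0,1)$. The rules "arm 1 if $U>0$" and "arm 1 if $U>\zeta$" both have regret $O(T\zeta^2)=o(\rho_T^{-2})$. The information about the sign is the sum of $\zeta^{2s}\psi(U_t/\zeta)^2$ over rounds where arm 1 is recorded. It converges to different constants under the two rules, so their optimal testing errors have different limits.

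## 7 Conclusion

In single-index bandits with distinct indices, a regret bound determines the statistical experiment wherever the arms are exposed. Inference can then be separated from the design of the algorithm: one may run any policy below the threshold and analyze its transformed log with methods for independent data.

The results assume Gaussian noise of known variance, fixed dimension and smoothness $s\ge2$. Algorithm 1 is computationally simple, but our construction of the reference design searches over a large net. Removing these restrictions remains open.

# Supplement

Throughout, $T$ is large and $\ell=\log^2T$. In the upper bounds we may assume $\rho_T^2R\le1$, since total variation is at most one.

## A Proofs of Section 4

In this section Assumption 1, (A1) and (A2) hold, and $\|b_i-\beta_i\|\le T^{-1/3}$.

**Lemma 1 (Geometry of a cell).** *Let $c$ be a coarse or fine cell of arm $i$.*

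*(i) $\|\phi_c\|\le C$ on $c$. Also $\mathbb P(X\in c)\le C|c|$ and $\mathbb P(X\in c,\ |\gamma_i(X)|\le y)\le C|c|y$.*

*(ii) $\mathbb E[\phi_c\phi_c^\top\mathbf 1\{X\in c\cap E_i\}]\succeq|c|I/C$. Consequently $\|v\|\le C\sup_c|\phi_c^\top v|$ for every $v$.*

*(iii) There is $\vartheta_c$ with $\|\vartheta_c\|\le C$ and $\sup_c|g_i-\phi_c^\top\vartheta_c|\le C|c|^s$.*

*Proof.* On $c$, the variables defining $\phi_c$ are bounded, and

$$|x^\top\beta_i-u_c|\le|c|+KT^{-1/3}\le C|c|.$$

Part (i) follows from (M1) and (A2).

For (ii), let $z$ be the center of the exposure ball at $u_c$. The points with $x^\top b_i$ in the interval of $c$ and $\|Q_i^\top(x-z)\|\le c_0/2$ lie in this ball. In the rescaled variables they form the product of a unit interval and a ball of radius $c_0/2$, whose center has norm at most $K$. The Lebesgue Gram matrix of the monomials on such a set is positive definite, uniformly in the center by compactness. The Jacobian is $|c|$ and $p\ge c_0$, which gives the first claim. The second follows on combining it with (i).

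For (iii), evaluate the Taylor polynomial of $f_i$ at $u_c$ in the argument $x^\top\beta_i$. This is a polynomial in $x$ of degree at most $\nu$, with error at most $C|c|^s$ on $c$. Its coefficients are bounded by (ii). ∎

Call the contexts *regular* if the following hold for every cell $c$ of every arm $i$, every time interval $\mathcal I$ and every $y>0$, where $m=|c||\mathcal I|$:

$$\#\{t\in\mathcal I:X_t\in c\}\le C_1(m+\ell),\tag{1}$$

$$\lambda_{\min}\Big(\sum_{t\in\mathcal I,\ X_t\in c\cap E_i}\phi_t\phi_t^\top\Big)\ge m/C_1-C_1\ell,\tag{2}$$

$$\#\{t\in\mathcal I:X_t\in c,\ |\gamma_i(X_t)|\le y\}\le C_1(my+\ell).\tag{3}$$

**Lemma 2 (Regular contexts).** *For fixed $b_i$ and a suitable constant $C_1$, the contexts are regular with probability at least $1-CT^4e^{-\ell}$.*

*Proof.* By Bernstein's inequality, a sum of independent bounded variables with total variance at most $v$ is within $C(\sqrt{v\ell}+\ell)$ of its mean, with probability at least $1-2e^{-\ell}$. Apply this to each count and each matrix entry, using Lemma 1 and the arithmetic-geometric mean inequality. Take a union bound over cells, intervals and $y\in\{1/T,2/T,\dots,1\}$. Monotonicity extends (3) to all $y\le1$, and (1) covers $y>1$. ∎

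For the next three results, assume that

$$\text{the contexts are regular},\qquad n\le T/\log T,\qquad r(x,\tilde\pi(x))<c_0\text{ on }\mathcal W.\tag{4}$$

Put $\tilde R=\sum_tr(X_t,\tilde\pi(X_t))\mathbf 1_{\mathcal W}(X_t)$.

**Lemma 3 (Regret bounds the distortion).** *Under (4), $T_0\ge T/C$. Moreover, for every sequence of actions,*

$$\sum_{c\ {\rm fine}}\Big(\sum_{\rm source}\|w_t-\phi_t\|^2+\|S_c\|\Big)\le C\big(R_T+\tilde R+n^2/T+\sqrt T\big).$$

*Proof.* **Block lengths.** By (4), every round with $X_t\in c\cap E_i$ is a target round. Hence (2) gives $\Gamma_c\succeq(Th/C)I$ for each fine cell. Together with (1), this yields $T_0\ge T/C>n$. It follows that consecutive blocks have comparable lengths. For $k\ge1$, the blocks from $k$ onward have total length at most twice that of block $k$.

Fix a fine cell $c$ of arm $i$, and omit $c$ from subscripts. For block $k$, define:

- $m_k$, the length of the block multiplied by $|c|$;
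- $M_k$, the number of its rounds with $X_t\in c\setminus F$ at which exactly one of $a_t$ and $\tilde\pi(X_t)$ equals $i$;
- $r_k$, the sum of $r(X_t,a_t)+r(X_t,\tilde\pi(X_t))$ over its rounds with $X_t\in c\setminus F$.

**Disagreements cost regret.** Each round counted by $M_k$ contributes at least $|\gamma_i(X_t)|$ to $r_k$. If $M_k\ge4C_1\ell$, apply (3) with $y=M_k/(4C_1m_k)$. At least half of these rounds have $|\gamma_i|>y$, so $r_k\ge M_k^2/(8C_1m_k)$. In all cases,

$$M_k\le C\big(\sqrt{m_kr_k}+\ell\big).\tag{5}$$

Call block $k$ *calm* if $M_k+\ell\le c_2m_k$, where $c_2$ is a small constant. By (2), a calm block satisfies $\Gamma_k\succeq m_kI/(2C_1)$. The last block has length one and is not calm. Let $k^*$ be the first block that is not calm. By (5),

$$m_{k^*}\le C(r_{k^*}+\ell).\tag{6}$$

**Size of the correction.** Let $A\succeq0$ and $G\succ0$. If $v$ is a unit eigenvector of $A^{1/2}-G^{1/2}$ with eigenvalue $\mu$, then $v^\top(A-G)v=\mu\,v^\top(A^{1/2}+G^{1/2})v$. Therefore $\|A^{1/2}-G^{1/2}\|\le\|A-G\|/\lambda_{\min}(G)^{1/2}$. Whenever $B_k$ is used, this gives

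$$\|B_k-I\|\le\|D_k\|/\lambda_{\min}(\Gamma_k)\le\tfrac12,\qquad B_k\Gamma_kB_k^\top=\Gamma_k+D_k.\tag{7}$$

**The cell stays open.** In block $0$, source and target rounds differ only through disagreements and the first $n$ rounds. By (1),

$$\|D_1\|\le C(M_0+nh+\ell).\tag{8}$$

We show by induction that, for $1\le k\le k^*-2$, the cell stays open throughout block $k$ and

$$\|D_{k+1}\|\le CM_k.\tag{9}$$

The constants in this paragraph do not depend on $c_2$. Blocks $k-1$, $k$ and $k+1$ are calm. By (8) or the induction hypothesis, $\|D_k\|\le Cc_2m_k$. For small $c_2$ this is less than $\lambda_{\min}(\Gamma_k)/2$, so the cell is not closed at the start of block $k$. Let $G_k=\sum\phi_t\phi_t^\top$ over the source rounds of that block. Then $\|G_k-\Gamma_k\|\le CM_k$, and (7) gives

$$B_kG_kB_k^\top\preceq D_k+\Gamma_k+CM_kI\preceq D_k+\Gamma_k+\Gamma_{k+1}.$$

The right side is at most the unspent budget $D_k+\sum_{j\ge k}\Gamma_j$. Thus no weight in the block violates the budget. Finally,

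$$D_{k+1}=D_k+\Gamma_k-B_kG_kB_k^\top=B_k(\Gamma_k-G_k)B_k^\top,$$

which proves (9).

**Summation.** Block $0$ contributes nothing to $\sum\|w_t-\phi_t\|^2$. By (1) and (7), a block $1\le k\le k^*-2$ contributes at most $C\|D_k\|^2/m_k$. By (5), (8), (9) and $m_k\ge\ell$, this is at most

$$C\big(r_{k-1}+\ell+\mathbf 1\{k=1\}\,n^2h/T\big).$$

Suppose $k^*\ge2$. The blocks from $k^*-1$ onward contain at most $C(m_{k^*}+\ell)$ rounds of the cell, and each contributes at most $C$. Also

$$0\preceq S\preceq D_{k^*-1}+\sum_{j\ge k^*-1}\Gamma_j,$$

so $\|S\|\le C(m_{k^*}+\ell)$ by (1), (8) and (9). If instead $k^*\le1$, the entire contribution of the cell is at most $CTh\le Cm_{k^*}$.

By (6), in both cases the cell contributes at most $C(\sum_kr_k+n^2h/T+\log^3T)$. There are at most $C/h$ fine cells, and each round belongs to at most $L$ of them. Since $h^{-1}\log^3T\le C\sqrt T$, the lemma follows. ∎

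Let $\mathcal G$ be generated by all contexts, the first $n$ rounds of the log, and the rewards $Y_{t,i}$ with $t>n$ and $X_t\notin\Omega_i$. The reference design may depend on the first $n$ rounds. Given $\mathcal G$, the noise variables inside the windows after round $n$ remain independent standard normal. Let $P$ be the conditional law of the log and $(\xi_c)_c$ given $\mathcal G$.

**Lemma 4 (Centering).** *Under (4), the event $\mathcal A=\{\max_{c\ {\rm fine}}\|\hat\vartheta_c-\vartheta_c\|\le C\rho_T\}$ satisfies*

$$P(\mathcal A^{\mathsf c})\le1/T+C\rho_T^2\,\mathbb E_PR_T.$$

*Proof.* In a coarse cell, put $V=I+\sum\phi_t\phi_t^\top$, summing over source rounds in block $0$. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, for predictable vectors and conditionally standard normal noise, with probability at least $1-\alpha$,

$$\Big\|V^{-1/2}\sum\phi_t\varepsilon_{t,i}\Big\|^2\le\log\det V+2\log(1/\alpha).$$

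Take $\alpha=T^{-2}$ and a union bound over coarse cells. By Lemma 1(iii) and (1), the error $e$ of the ridge coefficients then satisfies

$$\|V^{1/2}e\|\le C\sqrt{\log T}+C+C\sqrt{TH}\,H^s\le C\sqrt{\log T}.$$

A round in $(n,T_0]$ with $X_t\in c\cap E_i$ either is a source round or adds at least $c_0$ to $R_T$. Hence, if $R_T\le TH/C'$ for a large constant $C'$, (2) gives $V\succeq(TH/C)I$ in every coarse cell. Since $TH=\rho_T^{-2}\log T$, we obtain $\|e\|\le C\rho_T$.

The fitted polynomial is therefore within $C\rho_T$ of $g_i$ on the coarse cell. Lemma 1(ii)–(iii), applied to each fine cell inside it, shows that $\mathcal A$ holds. Markov's inequality for $R_T$ completes the proof. ∎

**Proposition 1 (Exact Gaussian representation).** *Given $\mathcal G$, there is a family of laws $Q_\vartheta$ for the log and $(\xi_c)_c$, indexed by coefficient vectors on the fine cells and defined without reference to $\theta$, with the following properties.*

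*(i) Under $Q_\vartheta$, the $Z_c$ are independent $N(\Gamma_c\vartheta_c,\Gamma_c)$, and $Z$ is sufficient for $\vartheta$.*

*(ii) Under (4), for the coefficients $\vartheta$ of Lemma 1,*

$$\mathrm{TV}(P,Q_\vartheta)\le C\rho_T\sqrt{\bar R},\qquad\bar R=\mathbb E_PR_T+\tilde R+n^2/T+\sqrt T.$$

*Proof.* Define $Q_\vartheta$ by running the same policy with two changes. The reward in a source round of cell $c$ has mean

$$(\phi_t-w_t)^\top\hat\vartheta_c+w_t^\top\vartheta_c,$$

and $\xi_c$ is drawn at the end with mean $S_c^{1/2}(\vartheta_c-\hat\vartheta_c)$. Variances are unchanged. Each mean is determined before the corresponding draw: in block $0$ we have $w_t=\phi_t$, and afterwards $\hat\vartheta_c$ is known.

The action probabilities cancel in the likelihood ratio. Since $\sum w_tw_t^\top+S_c=\Gamma_c$ on every path,

$$\frac{dQ_\vartheta}{dQ_0}=\exp\Big\{\sum_c\Big(\vartheta_c^\top Z_c-\tfrac12\vartheta_c^\top\Gamma_c\vartheta_c\Big)\Big\}.$$

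The matrices $\Gamma_c$ are fixed given $\mathcal G$, so the factorization theorem gives sufficiency. The ratio integrates to one for every $\vartheta$. This identifies the moment generating function of $Z$ under $Q_0$ as that of independent $N(0,\Gamma_c)$ vectors. Exponential tilting proves (i).

For (ii), we may assume $\rho_T^2\bar R\le1$. The event $\mathcal A$ is determined at time $T_0$. Let $Q'$ follow $Q_\vartheta$ until $T_0$. Afterwards, let it follow $Q_\vartheta$ on $\mathcal A$ and the transitions of $P$ on $\mathcal A^{\mathsf c}$.

In a source round, the means under $P$ and $Q_\vartheta$ differ by

$$\big(g_i(X_t)-\phi_t^\top\vartheta_c\big)+(\phi_t-w_t)^\top(\vartheta_c-\hat\vartheta_c).$$

For $\xi_c$, the squared difference of the means is at most $\|S_c\|\,\|\vartheta_c-\hat\vartheta_c\|^2$. The chain rule, with Lemmas 1 and 3, gives

$$\mathrm{KL}(P\,\|\,Q')\le CTh^{2s}+C\rho_T^2\bar R\le C\rho_T^2\bar R.$$

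Here we used that, for $s\ge2$,

$$Th^{2s}=T^{1-2s/3}\le\rho_T^2\sqrt T.\tag{10}$$

Finally,

$$\mathrm{TV}(Q',Q_\vartheta)\le Q'(\mathcal A^{\mathsf c})\le P(\mathcal A^{\mathsf c})+\mathrm{TV}(P,Q').$$

Pinsker's inequality and Lemma 4 prove (ii). ∎

**Corollary 2 (The two simulations).** *Under (4), conditionally on $\mathcal G$, each of the following holds with total variation error at most $C\rho_T\sqrt{\bar R}$.*

*(a) The output of Algorithm 1 has the law of an ideal sample.*

*(b) A kernel that depends on $\pi$ and $\mathcal G$, but not on $\theta$, maps an ideal sample to the log.*

*Proof.* Replace the means $g_i(X_t)$ of an ideal sample by $\phi_t^\top\vartheta_c$. By Lemma 1 and (10), this changes its law by at most $C\rho_TT^{1/4}$.

For (a), if $Z_c\sim N(\Gamma_c\vartheta_c,\Gamma_c)$, then $\tilde Y_c\sim N(A_c\vartheta_c,I)$, because $\Gamma_c=A_c^\top A_c$. Apply Proposition 1.

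For (b), multiply the responses in cell $c$ by $A_c^\top$. With the polynomial means, the resulting vector $z$ has exactly the law of $Z$ under $Q_\vartheta$. Draw from $Q_0(\,\cdot\mid Z=z)$. By sufficiency the draw has law $Q_\vartheta$, and Proposition 1(ii) applies. ∎

**Proof of Theorem 1.** By Lemma 2 and (A3), condition (4) fails with probability at most $1/T$, and $\mathbb E\bar R\le3R$. Averaging Corollary 2(a) and using Jensen's inequality proves (a).

In (b), every reward outside the windows is recorded under either policy. Thus both logs contain the variables that generate $\mathcal G$. Copy these variables, and use Corollary 2(a) in one direction and Corollary 2(b) in the other. ∎

## B Proofs of Section 5

In this section Assumptions 1 and 3 hold.

**Lemma 5 (Margin).** *For $i\ne j$, $u\in\mathbb R$ and $v,y>0$,*

$$\mathbb P\big(X\in\mathbb B(\bar K),\ |X^\top\beta_i-u|\le v,\ |g_i(X)-g_j(X)|\le y\big)\le Cvy.$$

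*Hence (A2) holds with a larger constant, and $\mathbb P\big(X\in\mathbb B(\bar K),\ \min_{i\ne j}|g_i(X)-g_j(X)|\le y\big)\le Cy$.*

*Proof.* By (M1) and (B1), the pair $(X^\top\beta_i,X^\top\beta_j)$ has a bounded density on the event $X\in\mathbb B(\bar K)$. Given its first coordinate, (B2) confines the second to an interval of length $2y/c_0$. The consequences follow by summing over arms. ∎

**The preliminary estimator.** Put $\delta_n=n^{-s/(2s+1)}$. Take a $\delta_n$-net of the unit sphere, of size polynomial in $n$. Take also a sup-norm $\delta_n$-net inside the class of links satisfying (M3) and (B2). By the entropy bound of Kolmogorov and Tikhomirov (1959), the latter can have log-cardinality at most $C\delta_n^{-1/s}$. The resulting family $\mathcal N$ of candidates $q(x)=f(x^\top b)$ satisfies $\log|\mathcal N|\le Cn\delta_n^2$.

For a set $\mathcal S\subset\mathbb B(\bar K)$, let $q_i\in\mathcal N$ be the least-squares fit to the recorded rewards of arm $i$ with $t\le n$ and $X_t\in\mathcal S$. Let $b_i$ be its direction, and put $\tilde\pi(x)=\arg\max_iq_i(x)$, with ties broken by index.

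**Lemma 6 (Accuracy of the preliminary estimator).** *Let $T^{2/3}\le n\le T$ and $T^{-1/7}\le\lambda\le1$. Suppose every arm is exposed on a fixed interval $[-K',K']$ within $\mathcal S$. With probability at least $1-C/T-C\,\mathbb ER_T/(n\sqrt\lambda)$, for all $i$,*

$$\|b_i-\beta_i\|\le C\delta_n,\qquad\sup_{\mathbb B(K')}|q_i-g_i|\le2\lambda.$$

*If $\mathcal S\subset F$, the probability is at least $1-C/T$.*

*Proof.* Fix $i$, and let sums run over the rounds used in the fit. For a candidate $q$, put $e_t=(q-g_i)(X_t)$. The variables $\exp(\pm\frac14\sum e_t\varepsilon_{t,i}-\frac1{32}\sum e_t^2)$ have mean one. Hence, with probability at least $1-1/T$, all candidates satisfy

$$\Big|\sum e_t\varepsilon_{t,i}\Big|\le\tfrac18\sum e_t^2+4\log(2T|\mathcal N|).$$

Comparing $q_i$ with a candidate uniformly within $C\delta_n$ of $g_i$ on $\mathcal S$ gives

$$\sum(q_i-g_i)^2(X_t)\le Cn\delta_n^2.\tag{11}$$

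To each inaccurate candidate $q=f(x^\top b)$ we attach a set $G_q\subset\mathcal S\cap E_i$ on which $|q-g_i|\ge\tau_q$. Let $C_2$ be a large constant.

*Case 1: $\|b-\beta_i\|>C_2\delta_n$.* The derivative of $q-g_i$ in the unit direction of $b-\beta_i$ equals

$$\tfrac12\big(f'(x^\top b)+f_i'(x^\top\beta_i)\big)\|b-\beta_i\|\ge c_0\|b-\beta_i\|.$$

By Fubini's theorem, $|q-g_i|\ge\tau_q:=\|b-\beta_i\|/C$ on at least half of an exposure ball. Take this part as $G_q$, so that $\mathbb P(X\in G_q)\ge1/C$.

*Case 2: $\|b-\beta_i\|\le C_2\delta_n$ and $\lambda':=\sup_{[-K',K']}|f-f_i|>\lambda$.* The derivative of $f-f_i$ is Lipschitz. Comparing it with a difference quotient over a step of order $\sqrt{\lambda'}$ shows that it is at most $C\sqrt{\lambda'}$ on $[-K',K']$. Hence $|f-f_i|\ge\lambda/2$ on a subinterval of length $\sqrt\lambda/C$. Take the exposure ball at its midpoint, and let $G_q$ be the points of that ball with $x^\top\beta_i$ in the subinterval. Then $\mathbb P(X\in G_q)\ge\sqrt\lambda/C$. Since $\delta_n=o(\lambda)$, we may take $\tau_q=\lambda/4$.

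We have $\delta_n^2\le T^{-8/15}=o(\lambda^{5/2})$. By Chernoff's bound and a union bound over $\mathcal N$, with probability at least $1-1/T$ every $G_q$ contains at least $n\mathbb P(X\in G_q)/2$ of the first $n$ contexts. At most $R_T/c_0$ of these rounds have $Y_{t,i}$ unrecorded, and none do if $\mathcal S\subset F$.

Thus, if $\mathcal S\subset F$ or $R_T\le n\sqrt\lambda/C'$ for a large constant $C'$, every inaccurate candidate satisfies

$$\sum(q-g_i)^2(X_t)\ge n\tau_q^2\,\mathbb P(X\in G_q)/4.$$

For $C_2$ large, this exceeds the bound (11) in both cases. So $q_i$ falls under neither case, and $\sup_{\mathbb B(K')}|q_i-g_i|\le\lambda+C\delta_n\le2\lambda$. Markov's inequality for $R_T$ finishes the proof. ∎

**Proof of Theorem 3.** Apply Lemma 6 with $\mathcal S=\mathbb B(\bar K)$, $K'=K$, $\lambda=T^{-2/(6s+3)}$ and $n=\lceil T\lambda\rceil$. For $s\ge2$,

$$\lambda\ge T^{-2/15},\qquad\delta_n\le T^{-26/75}=o(T^{-1/3}),\qquad n\sqrt\lambda\ge\rho_T^{-2},\qquad T\lambda^2=\underline R_T.$$

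The lemma therefore fails with probability at most $C\rho_T^2R$. On the remaining event, $\|b_i-\beta_i\|\le T^{-1/3}$, and for $x\in\mathcal W$,

$$r(x,\tilde\pi(x))\le4\lambda\,\mathbf 1\Big\{\min_{i\ne j}|g_i(x)-g_j(x)|\le4\lambda\Big\}<c_0.$$

The middle expression does not depend on the fitted functions. By Lemma 5, the expectation of $\tilde R$ on this event is at most $CT\lambda^2\le CR$. Also $n^2/T\le CR$.

There are only polynomially many directions in the net. By Lemma 2, with probability at least $1-1/T$ the contexts are regular simultaneously for all net directions within $T^{-1/3}$ of the true indices. Thus the hypotheses of Corollary 2 hold on a $\mathcal G$-measurable event of probability at least $1-C\rho_T^2R$, and the expectation of $\bar R$ on that event is at most $CR$. Corollary 2(a) and Jensen's inequality prove the theorem. ∎

**Proof of Theorem 2.** Take

$$J_i=[-K_0-1,K_0+1],\qquad K=\bar K,\qquad K'=K_0,\qquad\mathcal S=\{K_0<\|x\|\le K_0+1\}.$$

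Since $d\ge2$, balls centered at points of norm $K_0+3/2$ verify (A1). Balls centered at points of norm $K_0+1/2$ verify the exposure hypothesis of Lemma 6. Whatever the directions $b_i$ are, each window contains $\mathbb B(K_0+1)$. Consequently,

$$F\cup\Omega_i=\mathbb R^d,\qquad\mathcal W=\mathbb B(K_0),\qquad\mathcal S\subset F\cap\Omega_i.$$

Starting from the log of $\pi$, construct the reference design with the same $n$ and $\lambda$ as above, and run Algorithm 1. The preceding proof applies unchanged. Up to an error $C\rho_T\sqrt R$, the output is an ideal sample given $\mathcal G$.

Keep the contexts, the reference design, this sample, and all rewards outside the windows, including those of the first $n$ rounds. The reference design is a function of the contexts and of the rewards with $t\le n$ and $X_t\in\mathcal S$. Those rewards are recorded regardless of the actions, and they always lie inside the windows. Hence, given the contexts and the reference design, the retained outside rewards are still independent with their original laws.

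Now apply the kernel of Corollary 2(b) for $\pi'$, with $n=0$, treating the contexts and the reference design as fixed. On the good event of the preceding proof, its output is within

$$C\rho_T\Big(\mathbb E_{\pi'}[R_T\mid X_1,\dots,X_T]+\tilde R+\sqrt T\Big)^{1/2}$$

of the law of the log of $\pi'$ given the contexts. Averaging gives $\delta(\mathcal E_\pi,\mathcal E_{\pi'})\le C\rho_T\sqrt R$. Exchanging the policies completes the proof. ∎

## C Proofs of Section 6

**Proof of Theorem 4.** The upper bound is Theorem 2. For the lower bound, monotonicity of $\Pi(R)$ lets us assume $R\le\rho_T^{-2}$. Put $\eta=\rho_T\sqrt{c_4R}\le1$, where $c_4$ is a small constant chosen below.

**A finite family.** Let $X=(U,V)\sim N(0,I_2)$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$. Put $N=\lfloor c_3/H\rfloor$ and $\psi_j(u)=\psi(Nu-j+1)$ for $j\le N$. For $\omega\in\{-1,1\}^N$, define

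$$g_1(X)=U+\sum_{j\le N}\omega_j\alpha_j\psi_j(U),\qquad g_2(X)=V.$$

Let $\pi^0$ choose arm 1 exactly when $V_t\le U_t$. Write $O_t(y)=\mathbf 1\{V_t\le U_t+y\text{ or }X_t\in F\}$ and $T'=T-\lfloor T/\log T\rfloor$. Define

$$v_j=4\alpha_j^2\sum_{t\le T'}O_t(0)\psi_j(U_t)^2,\qquad v_j'(y)=4\alpha_j^2\sum_{t>T'}O_t(y)\psi_j(U_t)^2.$$

Let $v$ solve $Nv^{-1/2}e^{-v/8}=1$, so that $v\sim8\log N$. Choose $\alpha_j>0$ such that $\mathbb Ev_j=v$. Then $\alpha_j^2\asymp N\log T/T$, with constants independent of $c_3$, and so $\alpha_jN^s\le Cc_3^{s+1/2}$. For small $c_3$, all these instances belong to $\Theta$. Fix such a $c_3$. Then $\alpha_j\asymp\rho_T$.

The strip $\{0\le U\le1,\ U<V\le U+\eta\}$ is disjoint from $F$. Therefore $\mathbb Ev_j'(0)\asymp1$ and $\mathbb E[v_j'(\eta)-v_j'(0)]\asymp\eta$. All summands are at most $C\rho_T^2$. By Bernstein's inequality, with probability at least $1-1/T$, every $v_j$, $v_j'(0)$ and $v_j'(\eta)$ is within $C\rho_T\log T=o(\eta)$ of its mean. On this event,

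$$v_j=v+o(1),\qquad v_j'(0)\asymp1,\qquad v_j'(\eta)-v_j'(0)\asymp\eta.\tag{12}$$

**An adaptive policy.** After $T'$ rounds of $\pi^0$, the log-likelihood ratio for $\omega_j$ is

$$\Lambda_j=2\alpha_j\sum_{t\le T'}O_t(0)\psi_j(U_t)(Y_{t,1}-U_t).$$

Given the contexts and $\omega$, these are independent $N(\omega_jv_j/2,\,v_j)$. Let $I_j=\mathbf 1\{|\Lambda_j|\le1\}$, and let $\Phi$ be the standard normal distribution function. By (12) and the choice of $v$,

$$\mathbb P(I_j=1)\asymp v^{-1/2}e^{-v/8}=1/N,\qquad\mathbb P(\operatorname{sign}\Lambda_j\ne\omega_j)=\Phi(-\sqrt{v_j}/2)\le C/N.\tag{13}$$

The policy $\pi^1$ follows $\pi^0$ with one exception. If exactly one $j$ has $I_j=1$, then for $t>T'$ and $U_t\in((j-1)/N,\,j/N)$ it chooses arm 1 when $V_t\le U_t+\eta$.

**A decision problem.** Give $\omega$ the uniform prior, and ask for its exact recovery. Condition on contexts satisfying (12). At time $T'$, the signs are independent under the posterior, with log-odds $\Lambda_j$. Given log-odds $l$ and further information $z$, the optimal probability of guessing one sign is

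$$\kappa(l,z)=\frac{e^l}{1+e^l}\Phi\Big(\frac{\sqrt z}2+\frac l{\sqrt z}\Big)+\frac1{1+e^l}\Phi\Big(\frac{\sqrt z}2-\frac l{\sqrt z}\Big).$$

Its derivative with respect to $\sqrt z$ is $\frac{e^l}{1+e^l}\Phi'\big(\frac{\sqrt z}2+\frac l{\sqrt z}\big)$. This is at least $1/C$ when $|l|\le1$ and $z\asymp1$.

The optimal probability of recovering all signs is the expectation of the product of these factors. By independence, its value under $\pi^1$ exceeds its value under $\pi^0$ by

$$\sum_j\mathbb E\Big[I_j\big\{\kappa(\Lambda_j,v_j'(\eta))-\kappa(\Lambda_j,v_j'(0))\big\}\Big]\prod_{k\ne j}\mathbb E\big[(1-I_k)\,\kappa(\Lambda_k,v_k'(0))\big].$$

By (12) and (13), the first expectation is at least $\eta/(CN)$, and each factor in the product is at least $1-C/N$. The sum is therefore at least $\eta/C$. For all other contexts it is nonnegative. Thus the Bayes success probabilities differ by at least $\eta/C$.

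**Small regret on all of $\Theta$.** Modify both policies as follows. Put $n=\lceil c_4R\rceil$ and $\lambda=\sqrt{c_4R/T}\le\eta$. These satisfy the size conditions of Lemma 6. After $n$ rounds, compute $q_1,q_2$ from the shell $\mathcal S$ used in the proof of Theorem 2. If

$$\max_{i=1,2}\ \sup_{x\in\mathbb B(K_0)}|q_i(x)-x_i|\le3\lambda,$$

continue as before. Otherwise, play $\arg\max_iq_i$ from then on.

For every instance in $\Theta$, the fits are $2\lambda$-accurate on $\mathbb B(K_0)$ with probability at least $1-C/T$. On that event there are two cases.

- If the test fails, Lemma 5 bounds the subsequent expected regret by $C\lambda^2$ per round.
- If the test passes, then $|g_i(x)-x_i|\le5\lambda$ on $\mathbb B(K_0)$, so $\pi^0$ has expected regret at most $C\lambda^2$ per round. The additional expected regret of $\pi^1$ is at most
$$\frac T{\log T}\cdot\frac{C\eta}N\cdot(\eta+10\lambda)\le C\eta^2\rho_T^{-2}.$$

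Both modified policies therefore have expected regret at most

$$C\big(1+n+T\lambda^2+\eta^2\rho_T^{-2}\big)\le Cc_4R\le R,$$

provided $c_4$ is small. Thus both belong to $\Pi(R)$.

On the finite family, $|g_i(x)-x_i|\le C\rho_T\le\lambda$, so the test passes with probability at least $1-C/T$. The modification changes each Bayes success probability by at most $C/T=o(\eta)$. A difference between Bayes success probabilities is a lower bound on the Le Cam distance. The distance between the two modified policies is therefore at least $\rho_T\sqrt R/C$. ∎
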